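# A Separation Principle for Centralized Formation Control Under Attacked GPS Data, Optimal up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ double-integrator vehicles that have GPS receivers and trusted relative sensors on a connected graph. A fixed unknown set of at most $b<N/2$ receivers is attacked, and all measurements are available to the controller. First, we design a causal observer that does not depend on the control objective. For every time-invariant quadratic cost, this observer followed by a near-optimal state feedback attains the best possible $\ell_2$ gain up to an absolute constant. The constant is independent of $N$, $b$, the graph, the noise levels, the sampling time $T\le1$, and the cost. It follows that $b$ attacked receivers cost as much as $2b$ missing ones, up to a constant. This observer searches over sets of $b$ receivers. Then, for platoons with uniform sensor noise levels, we obtain the same guarantee in polynomial time, and extend it to every seminorm of the trajectory when the noise energy has a known bound. On general graphs, the polynomial-time designs match the performance with $4b$ missing receivers up to a constant, or with $(2+\delta)b$ missing receivers up to $O(\delta^{-1/2})$ when the energy bound is known.

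## I. Introduction

Automated vehicles in a formation use two kinds of sensors. Radar and cameras measure relative states and are comparatively hard to forge, but their errors accumulate along the formation. GPS measures absolute states, but it can be spoofed. A controller must therefore decide how much to trust each receiver.

He, Hashemi, and Johansson [1] formulated this problem for a platoon with one attacked receiver, and treated $b$ attacked receivers in [2]. They co-design a saturated observer, attack detectors, and a distributed controller. Their detectors compare GPS readings with relative measurements and with the vehicle model. They prove that the errors are asymptotically bounded under bounded noise. These results leave open how well any controller can perform, and whether the observer must be redesigned for each control objective.

For general linear systems, the qualitative theory is well developed. Without noise, the state can be recovered under $b$ attacks exactly when the system remains observable after any $2b$ sensors are removed, and a separation principle holds for stabilization [3], [4]. Recovery is NP-hard in general [5]. Error bounds under bounded noise are given in [6], and Gaussian noise is treated in [7]. The closest quantitative result is due to Nakahira and Mo [8]. They run $\binom Nb$ observers and obtain an $\mathcal H_\infty$ estimation bound that contains products of observer norms and a factor of order $\sqrt{\log\binom Nb}$. We know of no earlier design for this formation problem whose closed-loop performance is within a size-independent factor of the optimum for every quadratic cost.

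The contributions of this paper are as follows.

1. We reduce secure dynamic estimation to a family of static problems, with no delay and a constant loss. This gives a separation principle. It also determines the optimal $\ell_2$ gain under attack up to an absolute constant, on every connected graph and for every time-invariant quadratic cost (Theorem 1).
2. We show that the least-squares residual always splits into pair tests and single tests, like those of [1], even after receivers have been discarded. This gives polynomial-time detectors on every graph (Theorems 1 and 2). For platoons with uniform sensor noise levels, we obtain polynomial-time designs that are optimal up to a constant for all $b<N/2$. With a known noise energy bound, this holds for every seminorm of the trajectory (Theorem 3).

Unlike [1], [2], we use centralized information and measure noise by its energy. The constants produced by the proofs are large, and we do not optimize them.

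Several tools come from other areas. The filter bank is an explicit instance of the analytic partitions of unity of Bourgain and Kislyakov [9]. The splitting of the residual is a Kron reduction [10]. Charging both members of a pair is the pricing method for vertex cover [11], and the resulting count resembles filtering in robust statistics [12]. Penalized static outlier problems on graphs can also be solved by submodular minimization [13].

Section II formulates the problem. Section III presents the design, and Section IV states its performance. Section V gives an example, and Section VI concludes. The longer proofs are in the Appendix.

### A. Notations

All signals vanish for $t<0$. The Euclidean norm is $|\cdot|$, and $\|f\|_t^2=\sum_{\tau\le t}|f(\tau)|^2$. We write $\|f\|$ when $t=\infty$. The unit delay is $q$. A stable filter is a real rational function of $q$ with no poles in $|q|\le1$. The entrywise product is $\circ$. For a vector $\pi$ and an index set $\mathcal A$, we write $\pi(\mathcal A)=\sum_{i\in\mathcal A}\pi_i$. The relation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

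## II. Problem Formulation

### A. System model

Let $\mathcal V=\{1,\dots,N\}$. The state $x_i=[s_i,v_i]^\top$ is the deviation of the position and speed of vehicle $i$ from a nominal constant-speed formation. It satisfies

$$x_i(t)=Ax_i(t-1)+B_iu_i(t-1)+\epsilon_in_i(t),\qquad A=\begin{pmatrix}1&T\\0&1\end{pmatrix},\tag{1}$$

where $0<T\le1$. Here $B_i=[0,T]^\top$, or $B_i=0$ for an uncontrolled vehicle such as a leader. The initial error is included in $n_i(0)$.

Let $(\mathcal V,\mathcal E)$ be a connected graph with arbitrarily oriented edges. The GPS and relative measurements are

$$y_i=x_i+\mu_id_i+a_i,\qquad y_{ij}=x_j-x_i+\nu_{ij}d_{ij},\quad(i,j)\in\mathcal E.\tag{2}$$

The weights $\epsilon_i,\mu_i,\nu_{ij}>0$ are known. The signal $w$ stacks all $n_i$, $d_i$, and $d_{ij}$. We call the formation a *uniform platoon* if the graph is the path $1,2,\dots,N$ and $\mu_i\equiv\mu$, $\nu_{ij}\equiv\nu$.

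### B. Attack model

**Assumption 1.** There is a fixed unknown set $\mathcal A\subset\mathcal V$ with $|\mathcal A|\le b$ such that $a_i=0$ for $i\notin\mathcal A$. The other signals $a_i$ are arbitrary. The integer $b$ is known, and $1\le b<N/2$.

This assumption is in force throughout.

### C. Information and performance

A controller is any deterministic rule that computes $u(t)$ from all measurements up to time $t$. We consider two criteria.

- **(G)** Let $z=C_zx+D_zu$, with arbitrary real matrices $C_z,D_z$. The cost of a controller is the least $\gamma$ such that $\|z\|_t\le\gamma\|w\|_t$ for all $t$, all $w$, and all attacks. In this case we put $\mathcal N(x,u)=\|z\|$.
- **(S)** Let $\mathcal N(x,u)\in[0,\infty]$ be any seminorm of the whole trajectory. The cost is the supremum of $\mathcal N(x,u)$ over $\|w\|\le1$ and all attacks.

Criterion (G) needs no bound on the noise, and it bounds mean-square errors under persistent noise. Criterion (S) includes peak spacing errors, peak accelerations, and dynamic or time-varying weights.

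For either criterion, we use three benchmarks.

- $\gamma_{\rm att}(b)$ is the infimal cost under Assumption 1.
- $\gamma_{\rm mis}(k)$ is the infimal cost without attacks when a known set of $k$ receivers is removed, maximized over that set.
- $\gamma_0$ is the infimal cost of a causal feedback of the exact state.

**Problem:** Determine $\gamma_{\rm att}(b)$, and attain it up to an absolute constant with an observer that does not depend on $\mathcal N$.

## III. Design of Observer, Detector, and Controller

The observer splits the data into frequency bands. In each band, the vehicle model acts as one more trusted static measurement. A detector solves the resulting static problem, and the bands are then recombined.

### A. Observer design

Let $x^u$ be the known response of (1) to the inputs alone. Put $\xi=x-x^u$ and $\Lambda=I_2-qA$, so that $\Lambda\xi_i=\epsilon_in_i$. Let $\bar\mu$ be the largest of all $\mu_i$ and $\nu_{ij}$. Let $J\ge1$ be the least integer with

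$$2^{-J}\le\min\Big\{T,\ \frac{\min_i\epsilon_i}{N\bar\mu}\Big\}.\tag{3}$$

For fixed $T$ and fixed bounds on the noise ratios, $J=O(\log N)$.

**Lemma 1.** There are $2(J+1)$ channels $c$, each with a number $\kappa_c\ge0$, a stable $1\times2$ filter $F_c$, and a stable $2\times1$ filter $G_c$, such that $\sum_cG_cF_c=I_2$. The filter orders are bounded by an absolute constant. For an absolute constant $C_0$, all $t$, and all signals $f$ and $\zeta_c$,

$$\sum_c\|F_cf\|_t^2\le C_0\|f\|_t^2,\qquad\sum_c\kappa_c\|F_cf\|_t^2\le C_0\|\Lambda f\|_t^2,\tag{4}$$

$$\Big\|\sum_cG_c\zeta_c\Big\|_t^2\lesssim\sum_c\|\zeta_c\|_t^2,\qquad\Big\|\Lambda\sum_cG_c\zeta_c\Big\|_t^2\lesssim\sum_c(\kappa_c+4^{-J})\|\zeta_c\|_t^2.\tag{5}$$

*Proof.* See Appendix A. ∎

Fix a channel $c$ and a time $t$. The unknown is the vector $\phi=\phi_c(t)\in\mathbb R^N$ with entries $(F_c\xi_i)(t)$. Subtracting the contribution of $x^u$ from (2) and applying $F_c$ gives the scalar data

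$$\bar y_i=\phi_i+\mu_i\bar d_i+\bar a_i,\qquad\bar y_{ij}=\phi_j-\phi_i+\nu_{ij}\bar d_{ij},$$

where $\bar a_i=0$ for $i\notin\mathcal A$. Define the noise energy of this static problem by

$$\eta_c(t)=\kappa_c\sum_i\epsilon_i^{-2}\phi_i^2+\sum_{(i,j)\in\mathcal E}\bar d_{ij}^{\,2}+\sum_i\bar d_i^{\,2}.$$

By (4),

$$\sum_{\tau\le t}\sum_c\eta_c(\tau)\le C_0\|w\|_t^2.\tag{6}$$

Let $L$ be the graph Laplacian with edge weights $\nu_{ij}^{-2}$. For a set $\mathcal D$ of discarded receivers, put

$$M_c=L+\kappa_c\operatorname{diag}(\epsilon_i^{-2}),\qquad W_{\mathcal D}=\operatorname{diag}(\mu_i^{-2}1_{i\notin\mathcal D}),\qquad S_{c,\mathcal D}(\zeta)=\zeta^\top(M_c+W_{\mathcal D})\zeta.$$

The form $S_{c,\mathcal D}$ decreases as $\mathcal D$ grows. It is positive definite if $\mathcal D\ne\mathcal V$.

Let $\phi^\circ$ be a least-squares estimate from the trusted information, that is, a minimizer over $\varphi$ of

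$$\kappa_c\sum_i\epsilon_i^{-2}\varphi_i^2+\sum_{(i,j)\in\mathcal E}\nu_{ij}^{-2}(\varphi_j-\varphi_i-\bar y_{ij})^2.$$

This function equals its minimum plus $(\varphi-\phi^\circ)^\top M_c(\varphi-\phi^\circ)$. Evaluating it at $\phi$ gives

$$(\phi-\phi^\circ)^\top M_c(\phi-\phi^\circ)+\sum_i\bar d_i^{\,2}\le\eta_c(t).\tag{7}$$

For $\mathcal D\ne\mathcal V$, define the residual

$$\rho(\mathcal D)=\min_\varphi\Big\{(\varphi-\phi^\circ)^\top M_c(\varphi-\phi^\circ)+\sum_{i\notin\mathcal D}\mu_i^{-2}(\varphi_i-\bar y_i)^2\Big\}.\tag{8}$$

Write $W=W_{\mathcal D}$, $R=(M_c+W)^{-1}W$, and $g=(\bar y_i)_i-\phi^\circ$. The minimizer in (8) is $\hat\phi^{\mathcal D}=\phi^\circ+Rg$, and $\rho(\mathcal D)=g^\top(W-WR)g$.

Each detector below returns estimates $\hat\phi_c(t)$. The state estimate is

$$\hat x_i=x_i^u+\sum_cG_c\hat\phi_{c,i}.\tag{9}$$

### B. Detector design

The first detector is the standard exhaustive search, applied to one static problem at a time.

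**Detector 1.** For each $c$ and $t$, return $\hat\phi^{\mathcal D}$ for a set $\mathcal D$ of size $b$ that minimizes $\rho(\mathcal D)$.

To avoid the search, give receiver $i$ the score

$$\pi_i=W_{ii}\big[g_i^2-2g_i(Rg)_i+(R(g\circ g))_i\big].\tag{10}$$

Computing all scores takes two linear solves. Discarded receivers have score zero.

**Lemma 2.** Let $\mathcal D\ne\mathcal V$, $\rho=\rho(\mathcal D)$, and $\eta=\eta_c(t)$. The scores are nonnegative, $\rho\le\pi(\mathcal V)$, and

$$\rho\le\eta+\pi(\mathcal A),\qquad\pi(\mathcal V\setminus\mathcal A)\le2\eta+\pi(\mathcal A),\tag{11}$$

$$S_{c,\mathcal D\cup\mathcal A}(\hat\phi^{\mathcal D}-\phi)\le2\rho+2\eta.\tag{12}$$

*Proof.* The matrix $M_c+W$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence $K_{ij}=(WR)_{ij}$ is symmetric and nonnegative. Since $\mathbf 1-R\mathbf 1=(M_c+W)^{-1}M_c\mathbf 1\ge0$, also $K_{i0}=W_{ii}(1-(R\mathbf 1)_i)\ge0$. Expanding the squares gives

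$$\rho=\sum_{i<j}K_{ij}(g_i-g_j)^2+\sum_iK_{i0}g_i^2,\qquad\pi_i=\sum_{j\in\mathcal V}K_{ij}(g_i-g_j)^2+K_{i0}g_i^2.$$

This proves $\pi_i\ge0$ and $\rho\le\pi(\mathcal V)$.

Let $\rho'$ be the sum of the terms of $\rho$ with no index in $\mathcal A$. These terms do not change when $\bar a$ is set to zero. Thus $\rho'$ is at most the residual without attack, which is at most $\eta$ by (7). Every other term of $\rho$ occurs at least once in $\pi(\mathcal A)$ and at most once in $\pi(\mathcal V\setminus\mathcal A)$. Each term of $\rho'$ occurs at most twice in $\pi(\mathcal V\setminus\mathcal A)$. This proves (11).

For (12), write $\hat\phi^{\mathcal D}-\phi$ as $(\hat\phi^{\mathcal D}-\phi^\circ)-(\phi-\phi^\circ)$ in the term with $M_c$. For $i\notin\mathcal D\cup\mathcal A$, write its $i$th entry as $(\hat\phi_i^{\mathcal D}-\bar y_i)+\mu_i\bar d_i$. Then apply (7), (8), and $|X+Y|^2\le2|X|^2+2|Y|^2$. ∎

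By (11), the attacked receivers carry at least half of the total score, up to noise. The next two detectors accumulate scores in accounts $\psi_i$ and discard a receiver when its account is full.

**Detector 2** (for $N>4b$). For each $c$ and $t$, start from $\mathcal D=\emptyset$ and $\psi=0$. Repeat the following pass until $|\mathcal D|=3b$ or all scores vanish.

1. Compute the scores for $\mathcal D$.
2. Add $\tau\pi$ to $\psi$, where $\tau=\min_{i:\pi_i>0}(1-\psi_i)/\pi_i$.
3. Add one minimizing index to $\mathcal D$.

Return $\hat\phi^{\mathcal D}$ for the final set.

**Detector 3** (for $\|w\|\le1$ and an integer $2b\le k<N$). Put $\theta=3C_0/(k-2b+1)$. Initialize $\mathcal D=\emptyset$ and $\psi=0$ once, and share them among all channels and times. At time $t$, set $\tau_*=1$ and $\hat\phi_c(t)=0$ for all $c$. Repeat the following pass while $\tau_*>0$.

1. Compute $\hat\phi_c^{\mathcal D}$ for every $c$. Let $\pi$ be the sum of the score vectors over all channels.
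2. Let $\tau$ be the largest number in $[0,\tau_*]$ with $\psi_i+\tau\pi_i\le\theta$ for all $i$.
3. Add $\tau\hat\phi_c^{\mathcal D}$ to $\hat\phi_c(t)$, add $\tau\pi$ to $\psi$, and subtract $\tau$ from $\tau_*$.
4. Set $\mathcal D=\{i:\psi_i=\theta\}$.

The weight $\tau$ plays the role of the saturation in [1], since a large inconsistency receives a small weight. The last rule handles platoons in which a large fraction of the receivers may be attacked.

**Detector 4** (for uniform platoons). Let $\tilde y$ be a median of the $N$ numbers $\bar y_j-\sum_{l<j}\bar y_{l,l+1}$. Put $\sigma^2=\mu^2/(N-2b)+N\nu^2$. Return the minimizer of

$$(\varphi-\phi^\circ)^\top M_c(\varphi-\phi^\circ)+\sigma^{-2}(\varphi_1-\tilde y)^2.$$

For this rule, define $\tilde S_c(\zeta)=\zeta^\top M_c\zeta+\sigma^{-2}\zeta_1^2$.

**Proposition 1.** Let $\zeta_c(t)=\hat\phi_c(t)-\phi_c(t)$.

1. Detector 1 gives $S_{c,\mathcal D}(\zeta_c(t))\le4\eta_c(t)$ for a set $\mathcal D$ of size at most $2b$, which may depend on $c$ and $t$.
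2. Detector 2 gives $S_{c,\mathcal D}(\zeta_c(t))\le8\eta_c(t)$ for such a set of size at most $4b$.
3. Detector 3 is well defined, and there is a single set $\mathcal D$ of size at most $k$ with
$$\sum_{c,t}S_{c,\mathcal D}(\zeta_c(t))\le C_0\Big(4+\frac{6b}{k-2b+1}\Big).$$
4. Detector 4 gives $\tilde S_c(\zeta_c(t))\le4\eta_c(t)$.

*Proof.* See Appendix B. ∎

### C. Controller design

Let $\mathcal K$ be any causal feedback law designed for the exact state, and let $\gamma_{\mathcal K}$ be its cost. We use

$$u=\Gamma\,\mathcal K(\hat x/\Gamma).\tag{13}$$

Under (G), $\Gamma=1$. Under (S), $\Gamma$ is the constant specified in Appendix E. It has no effect if $\mathcal K$ is linear.

**Algorithm 1: Secure formation control.** At each time $t$:

1. Update $x^u$, and filter the measurements through each $F_c$.
2. Run the chosen detector to obtain $\hat\phi_c(t)$.
3. Form $\hat x(t)$ by (9).
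4. Apply the input (13).

The open-loop copy $x^u$ need not be implemented. If $\kappa_c>0$, then $F_c\Lambda^{-1}$ is stable by Appendix A, so $F_cx^u$ is obtained from $u$ by a stable filter. If $\kappa_c=0$, all detectors commute with adding a known vector to $\phi$, so that channel can use the measurements without subtracting $x^u$.

## IV. Algorithm Performance

For a square-summable state sequence $e$, define

$$Q_{\mathcal D}(e)=\sum_i\frac{\|\Lambda e_i\|^2}{\epsilon_i^2}+\sum_{(i,j)\in\mathcal E}\frac{\|e_j-e_i\|^2}{\nu_{ij}^2}+\sum_{i\notin\mathcal D}\frac{\|e_i\|^2}{\mu_i^2}.$$

This is the noise energy needed to create the motion $e$ and hide it from all sensors except the receivers in $\mathcal D$. For $k<N$, put

$$\beta(k)=\sup\{\mathcal N(e,0):Q_{\mathcal D}(e)\le1,\ |\mathcal D|\le k\}.$$

Under (G), Parseval's identity gives

$$\beta(k)^2=\max_{|\mathcal D|\le k}\ \max_{|q|=1}\ \lambda_{\max}\big(C_z\Phi_{\mathcal D}(q)^{-1}C_z^\top\big),\tag{14}$$

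where $\Phi_{\mathcal D}(q)=\operatorname{diag}(\epsilon_i^{-2})\otimes\Lambda(q)^*\Lambda(q)+(L+W_{\mathcal D})\otimes I_2$.

**Proposition 2.** Under either criterion, and for every $k<N$,

$$\gamma_{\rm att}(b)\ge\max\{\gamma_0,\beta(2b)\},\qquad\gamma_{\rm mis}(k)\asymp\gamma_0+\beta(k).$$

The first theorem shows that this lower bound is attained up to a constant.

**Theorem 1.** Consider criterion (G) on any connected graph. Algorithm 1 with Detector 1 has cost $\lesssim\gamma_{\mathcal K}+\beta(2b)$. Consequently,

$$\gamma_{\rm att}(b)\asymp\gamma_0+\beta(2b)\asymp\gamma_{\rm mis}(2b).\tag{15}$$

If $N>4b$, Algorithm 1 with Detector 2 has cost $\lesssim\gamma_{\mathcal K}+\beta(4b)$.

A general seminorm can add errors from different times coherently. Detector 3 controls this by confining all discarded receivers to one small set.

**Theorem 2.** Consider criterion (S) on any connected graph, and let $2b\le k<N$. Algorithm 1 with Detector 3 has cost

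$$\lesssim\sqrt{1+\frac b{k-2b+1}}\ \big(\gamma_{\mathcal K}+\beta(k)\big).$$

In particular, $\gamma_{\rm att}(b)\lesssim\delta^{-1/2}\gamma_{\rm mis}(k)$ if $0<\delta\le1$ and $k=\lfloor(2+\delta)b\rfloor<N$. For $b=1$, (15) holds under (S).

**Theorem 3.** Consider a uniform platoon with any $b<N/2$. If $N\ge8b$, use Detector 2 under (G), and Detector 3 with $k=4b$ under (S). If $N<8b$, use Detector 4. Then Algorithm 1 has cost $\lesssim\gamma_{\mathcal K}+\beta(2b)$, and (15) holds under both criteria.

*Proof of Proposition 2 and Theorems 1–3.* See Appendix E. ∎

Detectors 2 and 3 take polynomially many arithmetic operations per sample on every graph. On a platoon, all linear systems are tridiagonal. The observer then takes $O(bNJ)$ operations per sample with Detector 2, and $O(NJ)$ with Detector 4. Detector 3 takes one pass of $O(NJ)$ operations per sample, plus at most $k$ further passes over the whole run.

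## V. An Example

Consider a uniform platoon with all vehicles actuated, $N\ge8b$, and $\epsilon_i=\mu=\nu=1$. Constants in this section may depend on $T$. Use Detector 2 and $u_i=-K\hat x_i$, where $K$ is a fixed gain that makes $A-B_iK$ Schur stable. Then $\gamma_{\mathcal K}=O(1)$ for each output below.

Write a complex vector $X$ in terms of its position part $s$ and speed part $v$, and put $\omega=|1-q|$. By inequality (23) in Appendix D,

$$X^*\Phi_{\mathcal D}X\gtrsim|(1-q)s-Tqv|^2+\omega^2|v|^2+b^{-2}|s|^2,\qquad|\mathcal D|\le2b.$$

If the left side is at most one, then $|s|\lesssim b$ and $|v|\lesssim\min\{1+\omega b,1/\omega\}\lesssim\sqrt b$.

Both orders are attained. Take $\mathcal D=\{1,\dots,2b\}$, $s_i=\max\{b-|i-b|,0\}$, and $v=(1-q)s/(Tq)$, with $\omega=0$ and $\omega=b^{-1/2}$, respectively. For spacing errors $\beta(2b)\le1$, and for inputs $\beta(2b)=0$.

Thus one controller has $\ell_2$ gain $O(1)$ to spacing errors and inputs, $O(\sqrt b)$ to speeds, and $O(b)$ to positions. By Proposition 2, no controller improves either of the last two orders.

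## VI. Conclusion

For double-integrator formations with trusted relative measurements and centralized information, secure estimation and feedback design can be separated with only a constant loss in $\ell_2$ gain. For uniform platoons this is achieved in polynomial time, and it extends to all seminorms under a known noise energy bound. We have not determined whether these last two conclusions hold with exactly $2b$ missing receivers on every graph. Communication delays and attacked sets that change over time are not covered.

## Appendix

### A. Proof of Lemma 1

*Scalar bands.* Put $\Delta=1-q$, and $p_r=\Delta+rq$ for $0<r\le1$. The filter $1/p_r$ is stable. On the unit circle, write $\omega=|\Delta|\in[0,2]$. Then $|p_r|^2=r^2+(1-r)\omega^2$, so

$$(r+\omega)/5\le|p_r|\le r+\omega.$$

Let $r_j=2^{-j}$, $\vartheta_j=\omega/r_j$, $h_j=\Delta/p_{r_j}$, and $l_j=1-h_j=r_jq/p_{r_j}$. Then

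$$|h_j|\lesssim\min\{1,\vartheta_j\},\qquad|l_j|\lesssim\min\{1,\vartheta_j^{-1}\},\qquad h_{j+1}-h_j=h_jl_{j+1}.$$

Let $P(x)=630\int_0^xs^4(1-s)^4\,ds=x^5P_0(x)$, where $P_0$ is a polynomial. We have $1-P(x)=P(1-x)$. Integrating $P'$ along the segment from $h_j$ to $h_{j+1}$ gives

$$P(h_{j+1})-P(h_j)=h_j^5l_{j+1}^5P_1(h_j,l_{j+1}),$$

where $P_1(h,l)=630\int_0^1(1+\tau l)^4(1+(1-\tau)h)^4\,d\tau$. Define the stable filters

$$\begin{aligned}f_0&=h_1^3,&\tilde f_0&=h_1^2P_0(h_1),\\f_j&=h_j^3l_{j+1}^2,&\tilde f_j&=h_j^2l_{j+1}^3P_1(h_j,l_{j+1}),\qquad0<j<J,\\f_J&=l_J^2,&\tilde f_J&=l_J^3P_0(l_J).\end{aligned}$$

Their products telescope, so $\sum_{j=0}^Jf_j\tilde f_j=1$. They satisfy

$$\begin{aligned}&|f_j|\lesssim\min\{\vartheta_j^3,\vartheta_j^{-2}\},&&|\tilde f_j|\lesssim\min\{\vartheta_j^2,\vartheta_j^{-3}\},\qquad j<J,\\&|f_J|\lesssim1,&&|\tilde f_J|\lesssim\min\{1,\vartheta_J^{-3}\}.\end{aligned}\tag{16}$$

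Call a family of stable scalar filters *admissible* if its $j$th member has modulus $\lesssim\min\{\vartheta_j,\vartheta_j^{-1}\}$ for $j<J$, and $\lesssim1$ for $j=J$. The squared moduli then sum to $O(1)$ at every frequency, because the $\vartheta_j$ form a geometric sequence. By Parseval's identity, the column and the row formed by an admissible family have $\ell_2$ gain $O(1)$. By causality, the same holds on every finite horizon. Both $(f_j)$ and $(\tilde f_j)$ are admissible.

*The vehicle model.* Put $\alpha=\Delta/p_T$, $\lambda_1=p_T$, and $\lambda_2=\Delta^2/p_T$. Direct multiplication gives $\Lambda=U\operatorname{diag}(\lambda_1,\lambda_2)V$, where

$$U=\begin{pmatrix}1&0\\-\alpha&1\end{pmatrix},\qquad V=\begin{pmatrix}\alpha&\alpha-1\\1&1\end{pmatrix},\qquad V^{-1}=\begin{pmatrix}1&Tq/p_T\\-1&\Delta/p_T\end{pmatrix}.\tag{17}$$

The matrices $U^{\pm1}$ and $V^{\pm1}$ are stable with gain $O(1)$. Moreover, $|\lambda_m|\asymp\Omega_m(\omega)$, where

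$$\Omega_1(\omega)=T+\omega,\qquad\Omega_2(\omega)=\frac{\omega^2}{T+\omega}.$$

Each $\Omega_m$ is nondecreasing, and each $\Omega_m(\omega)/\omega^2$ is nonincreasing. Therefore

$$\min\{1,\vartheta_j^2\}\le\Omega_m(\omega)/\Omega_m(r_j)\le\max\{1,\vartheta_j^2\}.\tag{18}$$

*The channels.* For $c=(j,m)$, let $F_c$ be $f_j$ times row $m$ of $V$, and let $G_c$ be $\tilde f_j$ times column $m$ of $V^{-1}$. Set $\kappa_c=\Omega_m(r_j)^2$, except that $\kappa_{(J,2)}=0$. Then $\sum_cG_cF_c=I_2$, and the first inequalities in (4) and (5) hold.

If $\kappa_c>0$, then $F_c\Lambda^{-1}$ is $f_j/\lambda_m$ times row $m$ of $U^{-1}$. It is stable, since $f_j$ contains the factor $\Delta^3$ for $j<J$. For each $m$, the family $\kappa_c^{1/2}f_j/\lambda_m$ is admissible. For $j<J$ this follows from (16) and (18), and for $c=(J,1)$ it follows from $r_J\le T$. This proves the second inequality in (4).

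Finally, $\Lambda G_c$ is $\lambda_m\tilde f_j$ times column $m$ of $U$. The family $\lambda_m\tilde f_j/\Omega_m(r_j)$ is admissible by (16) and (18). Since $\Omega_2(r_J)\le r_J$, we have $\Omega_m(r_j)^2\le\kappa_c+4^{-J}$ for every channel. This proves the second inequality in (5). ∎

### B. Proof of Proposition 1

1) By (7), every set of size $b$ containing $\mathcal A$ has residual at most $\eta_c(t)$. The same is then true of the selected set, and (12) gives the claim.

2) Write $\eta=\eta_c(t)$. By (12), it suffices to show that the final residual is at most $3\eta$. If all scores vanish, the residual is zero. Otherwise, $3b$ accounts are full, so $\psi(\mathcal V)\ge3b$.

Suppose the final residual exceeds $3\eta$. Residuals decrease as $\mathcal D$ grows, so the residual exceeds $3\eta$ in every pass. By (11), every pass has $\pi(\mathcal A)>2\eta$, and hence $\pi(\mathcal V)<3\pi(\mathcal A)$. The first pass has $\tau>0$. Summing over passes gives $\psi(\mathcal V)<3\psi(\mathcal A)\le3b$, a contradiction.

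3) No account exceeds $\theta$, so $\psi(\mathcal A)\le b\theta$. The weights $\tau$ used at one time sum to at most one. Summing (11) over all completed passes and using (6) gives

$$\psi(\mathcal V\setminus\mathcal A)\le2C_0+b\theta<(k-b+1)\theta.$$

Thus at most $k-b$ attack-free receivers have been discarded, and $|\mathcal D\cup\mathcal A|\le k<N$. By induction, every pass is well defined. Each pass either finishes the sample or discards a receiver, so the loop terminates.

Let $\mathcal D_*$ be the union of $\mathcal A$ and all discarded sets. The estimate $\hat\phi_c(t)$ is a convex combination of the estimates $\hat\phi_c^{\mathcal D}$. By convexity, (11), and (12),

$$\sum_{c,t}S_{c,\mathcal D_*}(\zeta_c(t))\le\sum_{\text{passes}}\tau\Big(4\sum_c\eta_c(t)+2\pi(\mathcal A)\Big)\le4C_0+2b\theta.$$

4) Again write $\eta=\eta_c(t)$. At least $(N-2b)/2$ attack-free indices $j$ give numbers that are at least $\tilde y$. One of them has $\bar d_j^{\,2}\le2\eta/(N-2b)$. Hence

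$$\tilde y-\phi_1\le\mu\sqrt{2\eta/(N-2b)}+\nu\sqrt{N\eta}\le\sigma\sqrt{3\eta}.$$

The same bound holds for $\phi_1-\tilde y$. By (7), the minimized function is at most $4\eta$ at $\phi$. Its value at $\phi$ equals its minimum plus $\tilde S_c(\zeta_c(t))$. ∎

### C. From channel errors to state errors

For $k<N$, define a norm on $\mathbb R^N$ by

$$|\zeta|_{c,k}=\inf\Big\{\sum_lS_{c,\mathcal D_l}(\zeta^l)^{1/2}:\ \zeta=\sum_l\zeta^l,\ |\mathcal D_l|\le k\Big\}.$$

A seminorm that is bounded by $S_{c,\mathcal D}^{1/2}$ for every $|\mathcal D|\le k$ is also bounded by $|\cdot|_{c,k}$.

**Lemma 3.** Let $e_i=\sum_cG_c\zeta_{c,i}$.

(a) For every fixed $\mathcal D\ne\mathcal V$, we have $Q_{\mathcal D}(e)\lesssim\sum_{c,t}S_{c,\mathcal D}(\zeta_c(t))$.

(b) Let $k<N$ and $Z_t^2=\sum_c\sum_{\tau\le t}|\zeta_c(\tau)|_{c,k}^2$. Under (G),

$$\sum_i\epsilon_i^{-2}\|\Lambda e_i\|_t^2\lesssim Z_t^2,\qquad\|C_ze\|_t\lesssim\beta(k)Z_t.$$

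*Proof.* Let $\mathcal D\neq\mathcal V$. Join each vertex by a simple path to a vertex outside $\mathcal D$. The Cauchy–Schwarz inequality gives $\zeta_i^2\le N\bar\mu^2S_{c,\mathcal D}(\zeta)$. By (3),

$$(\kappa_c+4^{-J})\sum_i\epsilon_i^{-2}\zeta_i^2\le2S_{c,\mathcal D}(\zeta).\tag{19}$$

Applying (5) to every vehicle and every edge now proves (a) and the first bound in (b).

For the second bound, write $C_zx=C_ss+C_vv$. Fix $c=(j,m)$, a set with $|\mathcal D|\le k$, and a real vector $\zeta$. Choose $q$ on the unit circle with $|1-q|=r_j$. Let $X$ be the Kronecker product of $\zeta$ with column $m$ of $V^{-1}(q)$. By (17) and (19), $X^*\Phi_{\mathcal D}(q)X\lesssim S_{c,\mathcal D}(\zeta)$. By (14),

$$|C_zX|\lesssim\beta(k)S_{c,\mathcal D}(\zeta)^{1/2}.$$

For $m=1$, this yields

$$|(C_s-C_v)\zeta|\lesssim\beta(k)|\zeta|_{(j,1),k}.\tag{20}$$

For $m=2$, we have $|C_zX|=|TC_s\zeta+(q^{-1}-1)C_v\zeta|/|p_T|$. Both $C_s\zeta$ and $C_v\zeta$ are real, and $|\operatorname{Im}q^{-1}|\ge\sqrt3\,r_j/2$ because $r_j\le1$. The imaginary part therefore bounds $r_j|C_v\zeta|$, and the triangle inequality then bounds $T|C_s\zeta|$. Hence

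$$\frac{T|C_s\zeta|+r_j|C_v\zeta|}{T+r_j}\lesssim\beta(k)|\zeta|_{(j,2),k}.\tag{21}$$

By (17),

$$C_ze=\sum_j\tilde f_j\,(C_s-C_v)\zeta_{(j,1)}+\sum_j\frac{\tilde f_j\,q(T+r_j)}{p_T}\,\frac{TC_s\zeta_{(j,2)}}{T+r_j}+\sum_j\frac{\tilde f_j\,\Delta(T+r_j)}{r_jp_T}\,\frac{r_jC_v\zeta_{(j,2)}}{T+r_j}.$$

The scalar filters in the second sum have modulus $\lesssim|\tilde f_j|\max\{1,\vartheta_j^{-1}\}$. For $j=J$, the modulus is $\lesssim1$ because $r_J\le T$. The filters in the third sum have modulus $\lesssim|\tilde f_j|\max\{1,\vartheta_j\}$. By (16), all three families are admissible. Applying (20) and (21) at each time completes the proof. ∎

### D. A splitting lemma for platoons

**Lemma 4.** Consider a uniform platoon. If $N\ge8b$, fix a set with $|\mathcal D|\le4b$ and let $S'_c=S_{c,\mathcal D}$. If $2b<N<8b$, let $S'_c=\tilde S_c$. There are at most nine vectors $\chi^l$ with $\sum_l\chi^l=\mathbf 1$, and sets $\mathcal D_l$ of size at most $2b$, such that

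$$S_{c,\mathcal D_l}(\chi^l\circ\zeta)\lesssim S'_c(\zeta)$$

for all $c$ and $\zeta$. The vectors and sets do not depend on $c$ or $\zeta$.

*Proof.* For a set $\mathcal D'$ of size at most $8b$, let $m(i)=|\mathcal D'\cap\{1,\dots,i\}|$. For $l=0,\dots,8$, define

$$\chi_i^l=\max\{1-|m(i)/b-l|,0\},\qquad\mathcal D_l=\{i\in\mathcal D':\chi_i^l>0\}.$$

These vectors sum to $\mathbf 1$, their entries lie in $[0,1]$, and adjacent entries differ by at most $1/b$. Also $|\mathcal D_l|\le2b$. The product rule for differences gives

$$S_{c,\mathcal D_l}(\chi^l\circ\zeta)\le2S_{c,\mathcal D'}(\zeta)+2(b\nu)^{-2}|\zeta|^2.\tag{22}$$

*Case $N\ge8b$.* Partition the path into intervals $I$ with $8b\le|I|<16b$. For $i\in I$ and $j\in I\setminus\mathcal D$,

$$\zeta_i^2\le2\zeta_j^2+2|I|\sum_{\{l,l+1\}\subset I}(\zeta_{l+1}-\zeta_l)^2.$$

At least half of $I$ lies outside $\mathcal D$. Averaging over $j$ and summing over $i$ and $I$ gives

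$$|\zeta|^2\le(4\mu^2+512b^2\nu^2)\,\zeta^\top(L+W_{\mathcal D})\zeta.\tag{23}$$

If $\mu\ge b\nu$, then $S_{c,\emptyset}\lesssim S'_c$, and the single vector $\mathbf 1$ suffices. Otherwise, combine (23) with (22) for $\mathcal D'=\mathcal D$.

*Case $2b<N<8b$.* Since $N\nu^2\le\sigma^2$, every entry satisfies $\zeta_i^2\le2\sigma^2\tilde S_c(\zeta)$. If $N\nu^2\le\mu^2/(N-2b)$, then $S_{c,\mathcal D_0}\le5\tilde S_c$ for any set $\mathcal D_0$ of size $2b$, and $\mathbf 1$ suffices. Otherwise $\sigma^2\le2N\nu^2$, so $|\zeta|^2\le256b^2\nu^2\tilde S_c(\zeta)$. Apply (22) with $\mathcal D'=\mathcal V$. ∎

### E. Proofs of Proposition 2 and Theorems 1–3

*Lower bounds.* A state feedback can simulate any controller on noise-free, attack-free measurements. Hence $\gamma_0\le\gamma_{\rm att}(b)$ and $\gamma_0\le\gamma_{\rm mis}(k)$.

Let $Q_{\mathcal D}(e)\le1$. Define two noise sequences $w^\pm$ by

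$$n_i=\pm\frac{\Lambda e_i}{\epsilon_i},\qquad d_{ij}=\mp\frac{e_j-e_i}{\nu_{ij}},\qquad d_i=\mp\frac{e_i}{\mu_i}1_{i\notin\mathcal D}.$$

Then $\|w^\pm\|\le1$ and $x=x^u\pm e$. If the receivers in $\mathcal D$ are missing, induction on time shows that both cases produce the same measurements and the same input $u$. Thus

$$2\mathcal N(e,0)\le\mathcal N(x^u+e,u)+\mathcal N(x^u-e,u),$$

which gives $\beta(k)\le\gamma_{\rm mis}(k)$.

If $|\mathcal D|\le2b$, split $\mathcal D$ into disjoint sets $\mathcal A_+$ and $\mathcal A_-$ of size at most $b$. Together with $w^\pm$, use the attack $a_i=\mp2e_i$ on $\mathcal A_\pm$. In both cases, $y_i-x_i^u$ equals $-e_i$ on $\mathcal A_+$ and $e_i$ on $\mathcal A_-$. All measurements again coincide, so $\beta(2b)\le\gamma_{\rm att}(b)$.

*Separation.* Let $e=\hat x-x$. By (9) and $\sum_cG_cF_c=I_2$, we have $e_i=\sum_cG_c\zeta_{c,i}$. The estimate satisfies the vehicle model exactly:

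$$\hat x_i(t)=A\hat x_i(t-1)+B_iu_i(t-1)+\epsilon_i\hat n_i(t),\qquad\hat n_i=n_i+\Lambda e_i/\epsilon_i.$$

Hence $(\hat x/\Gamma,u/\Gamma)$ is a closed-loop trajectory of the state feedback $\mathcal K$ under the disturbance $\hat n/\Gamma$.

Under (G), suppose that $|\zeta_c(t)|_{c,k}^2\lesssim\eta_c(t)$ for all $c$ and $t$. Lemma 3(b) and (6) give $\|\hat n\|_t\lesssim\|w\|_t$ and $\|C_ze\|_t\lesssim\beta(k)\|w\|_t$. Therefore

$$\|z\|_t\le\gamma_{\mathcal K}\|\hat n\|_t+\|C_ze\|_t\lesssim\big(\gamma_{\mathcal K}+\beta(k)\big)\|w\|_t.\tag{24}$$

Under (S), suppose there is a constant $H$ such that every run admits a finite decomposition $e=\sum_le^l$ with $\sum_lQ_{\mathcal D_l}(e^l)^{1/2}\le H$ and $|\mathcal D_l|\le k$. Then $\|\hat n\|\le1+H$. Choosing $\Gamma=1+H$ gives

$$\mathcal N(x,u)\le\mathcal N(\hat x,u)+\mathcal N(e,0)\le(1+H)\gamma_{\mathcal K}+H\beta(k).\tag{25}$$

*Proposition 2.* For a known missing set $\mathcal D$, use $\hat\phi^{\mathcal D}$ at all times. Lemma 2 with $\mathcal A=\emptyset$ gives $S_{c,\mathcal D}(\zeta_c(t))\le4\eta_c(t)$. Thus (24) applies. By Lemma 3(a) and (6), so does (25), with $H\lesssim1$. Taking the infimum over $\mathcal K$ gives $\gamma_{\rm mis}(k)\lesssim\gamma_0+\beta(k)$.

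*Theorem 1.* Parts 1 and 2 of Proposition 1 give (24) with $k=2b$ and $k=4b$, respectively. Taking the infimum over $\mathcal K$ and using Proposition 2 gives (15).

*Theorem 2.* Part 3 of Proposition 1 and Lemma 3(a) give (25) with a single term and $H\lesssim\sqrt{1+b/(k-2b+1)}$. The remaining claims follow from Proposition 2, using $k-2b+1\ge\delta b$ for the first and $k=2$ for the second.

*Theorem 3.* Use part 2, 3, or 4 of Proposition 1, according to the detector. Split each channel error as $\sum_l\chi^l\circ\zeta_c(t)$ by Lemma 4.

Under (G), this gives $|\zeta_c(t)|_{c,2b}^2\lesssim\eta_c(t)$, so (24) holds with $k=2b$.

Under (S), the same vectors $\chi^l$ and sets $\mathcal D_l$ serve for all $c$ and $t$. Applying Lemma 3(a) to each of the at most nine pieces gives (25) with $k=2b$ and $H\lesssim1$.

In both cases, Proposition 2 yields (15). ∎
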